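# Mixture-of-Transformers Learn in Constantly Many Steps, With Any Number of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wu, Lin, Liang and Shroff introduced a three-stage algorithm for training a Mixture-of-Transformers (MoT) on a mixture of $N$ classification tasks. Their main theorem asserts loss $\epsilon$ after a warm-up and $\mathcal O(\log(1/\epsilon))$ further iterations, using $\Omega(N\log N)$ experts and $\Theta(N^2)$ samples. We prove that the same update rules, with suitable stage-wise learning rates and in polynomially large dimension, reach loss $\epsilon$ in **$\mathcal O(1)$ iterations in total**. The result holds for any polynomial number of experts, including a single one. It needs only $N^{1+\alpha}$ samples per expert for any fixed $\alpha>0$, and it covers both training and test loss. Our last learning rate grows like $\log(1/\epsilon)$. Some growth is necessary: we show that with learning rates independent of $\epsilon$, even the logarithmic iteration bound fails.

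## 1 Introduction

Sparse expert models send each input to one of several subnetworks, so that no subnetwork has to fit the whole distribution. Chen et al. [1] explained this benefit on a mixture of classification tasks. In their model, one token names the task, a second carries the label, and a third carries a misleading label from another task.

Li et al. [2] studied this problem for the Mixture-of-Transformers (MoT), in which every expert has its own attention layer and feed-forward network (FFN). Their Theorem 1 asserts loss $\epsilon$ by epoch $T_2+\mathcal O(\log(1/\epsilon))$, where the warm-up time $T_2$ grows with the number of experts $M=\Omega(N\log N)$. They attribute this rate to each expert specializing in one task. To our knowledge it is the strongest guarantee stated for this model.

We ask how many iterations, experts and samples are really needed. Our contributions are as follows.

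- **A constant number of iterations.** From random initialization, the three stages reach training loss $\epsilon$ in a number of epochs independent of $\epsilon$, $N$, $M$ and the dimension $d$, provided $d\ge N^{2+\alpha}$ (Theorem 1). Stage I takes one epoch and Stage III at most seven. The test loss is also at most $\epsilon$ if $d\geq N^{2+\alpha}\log(1/\epsilon)$.

- **One expert and nearly linear sample size.** The theorem allows $M=1$ with $K=N^{1+\alpha}$ samples, while every learner needs $\Omega(N)$. For $\alpha<1$, most pairs of task and distractor never occur in training. The attention layer learns the correspondence between tokens by escaping an unstable equilibrium.

- **Lower bounds.** With fixed learning rates the training losses are not summable over time, so the rate in [2, Theorem 1] cannot hold in that regime (Proposition 3). For a constant number of epochs, our learning rate has the optimal dependence on $\epsilon$, and our dimension condition has nearly the optimal dependence.

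## 2 Related Works

**Mixture-of-experts models.** Chen et al. [1] proved vanishing test error for cubic convolutional experts, using $\Theta(N\log N\log\log d)$ of them. Our control of the router uses their observation that random perturbations make top-1 routing stable. Candocia et al. [3] analyze gradient EM for gated linear experts on Gaussian clusters, which is a different model.

**Transformers.** Yang et al. [4] analyzed three-stage training of a two-headed transformer for $N=2$. Li et al. [2] use its $\mathcal O(1/\epsilon)$ rate as their baseline and note that the analysis does not scale to more tasks. Analyses of attention after a few gradient steps appear in Oymak et al. [5] and Barnfield et al. [6]. There a trained query vector locates one relevant signal. Here relevance depends on another token, and $N$ correspondences must be learned together.

**Large learning rates.** On separable logistic regression, gradient descent (GD) with a small fixed step has loss of order $1/t$ [7]. Loss-adaptive steps give exponential decay [8, 9], and large constant steps also accelerate [10]. For $K$ fixed feature vectors with normalized margin $\gamma_0$, Zhang et al. [11] reach any accuracy in $1/\gamma_0^2$ large adaptive steps. Musat and Boumal [12], extending Crawshaw and Liu [13], do so in $\mathcal O(K/\gamma_0^2)$ large constant steps.

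We borrow from [12] and Tyurin [14] the idea that large-step GD follows a batch perceptron. These results concern training loss and presuppose separating features, which we must learn. Even for our learned features, where $\gamma_0$ is of order $N^{-1/2}$, the two bounds are of order $N$ and $KN$, whereas ours is seven. Our escape argument adapts the two-trajectory method of Jin et al. [15].

## 3 System Model

We use the data and architecture of [2].

**Notations.** Constants in $\mathcal O,\Omega,\Theta$ depend only on the fixed quantities $\alpha,D,L,\sigma_\xi$ introduced below. The notation $o(1)$ refers to $N\to\infty$, uniformly in all other parameters and indices. Norms are Euclidean or operator norms, and $\ell(z)=\log(1+e^{-z})$.

### 3.1 Data Model

Let $\mathcal C=\{c_n\}_{n=1}^N$ and $\mathcal V=\{v_n\}_{n=1}^N$ together form an orthonormal family in $\mathbb R^d$.

**Definition 1 ($N$-mixture of classification).** Draw a uniform ordered pair $n\ne n'$ from $[N]$ and independent uniform signs $y,\zeta$. The input $\boldsymbol X\in\mathbb R^{d\times L}$ has columns
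$$c_n,\quad yv_n,\quad \zeta v_{n'},\quad \xi_1,\dots,\xi_{L-3}$$
in uniformly random order. The noise tokens $\xi_j\sim\mathcal N(0,\sigma_\xi^2I_d/d)$ are independent. The label is $y$.

We call $n$ the *class* and $n'$ the *distractor index*. The training set consists of $K$ independent samples $(\boldsymbol X^{(k)},y_k)$.

### 3.2 Structure of the MoT Model

Expert $i\in[M]$ has parameters $W^{(i)}\in\mathbb R^d$ and $W_{KQ}^{(i)}\in\mathbb R^{d\times d}$, and outputs
$$f_i(\boldsymbol X)=\sum_{l=1}^L (W^{(i)})^\top \boldsymbol X\,\mathrm{softmax}\big(\boldsymbol X^\top W^{(i)}_{KQ}\boldsymbol X_l\big).$$
The gate computes $h_i=\sum_l\langle\theta^{(i)},\boldsymbol X_l\rangle$ and $\pi=\mathrm{softmax}(h)$. The input goes to expert $m=\arg\max_i(h_i+r^{(i)})$. As in [1], the perturbations $r^{(i)}$ are independent and uniform on $[0,1]$, and are redrawn for every sample and epoch.

## 4 Training of the MoT Model

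With $m_k$ the expert chosen for sample $k$, the expert and router losses are
$$\mathcal L^e=\frac1K\sum_k\ell\big(y_kf_{m_k}(\boldsymbol X^{(k)})\big),\qquad \mathcal L^r=\frac1K\sum_k\ell\big(y_kf_{m_k}(\boldsymbol X^{(k)})\,\pi_{m_k}(\boldsymbol X^{(k)})\big).$$
The test loss is $\mathcal L^{\rm test}=\mathbb E\,\ell(yf_m(\boldsymbol X))$ on a fresh sample.

**Algorithm 1 (three-stage training [2]).** Start from $\theta^{(i)}=0$, with independent $\mathcal N(0,\sigma_0^2/d)$ entries in $W^{(i)}$ and $W^{(i)}_{KQ}$. At epoch $t$, update every $i$ as follows.

- *Stage I* ($t\le T_1$): $W^{(i)}\leftarrow W^{(i)}-\eta_1\nabla_{W^{(i)}}\mathcal L^e/\|\nabla_{W^{(i)}}\mathcal L^e\|$.
- *Stage II* ($T_1<t\le T_2$): $W_{KQ}^{(i)}\leftarrow W_{KQ}^{(i)}-\eta_a\nabla_{W_{KQ}^{(i)}}\mathcal L^e$.
- *Stage III* ($t>T_2$): $W^{(i)}\leftarrow W^{(i)}-\eta_3\nabla_{W^{(i)}}\mathcal L^e$.
- *Gate* (every epoch): $\theta^{(i)}\leftarrow\theta^{(i)}-\eta_r\nabla_{\theta^{(i)}}\mathcal L^r$.

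These are the rules of [2], except that $\eta_1$ and $\eta_3$ may differ.

We treat two versions together. In the *sampled* version the gradients use the realized routing, and we put $\kappa=K/(MN)$. In the *expected* version, in the spirit of the analysis in [2], they are averaged over the routing perturbations, and we put $\kappa=K/N$. In both, $\kappa$ is the mean number of samples per class that one expert sees under uniform routing.

**Assumption 1.** The quantities $\alpha\in(0,1]$, $D\ge 2$, $L\ge4$ and $\sigma_\xi>0$ are fixed, $N$ is sufficiently large, and
$$1\le M\le N^D,\qquad K\le N^D,\qquad \kappa\ge N^\alpha,\qquad d\ge N^{2+\alpha}.$$

**Hyperparameters.** Given $\epsilon\in(0,1/2]$, set
$$\lambda=N^{\alpha/8},\quad \sigma_0=N^{-D-4},\quad a=\frac{\lambda\sigma_0}{\sqrt d},\quad \mu=C_0\log\frac N\epsilon,\quad S=2+\Big\lceil \frac{8(D+2)}{\alpha}\Big\rceil,$$
where $C_0\geq1$ is a constant fixed in Appendix D. We use
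$$T_1=1,\quad T_2=1+S,\quad \eta_1=a\sqrt N,\quad \eta_a=\frac{2\lambda MN}{a},\quad \eta_3=\mu MN,\quad 0\le\eta_r\le\min\Big\{1,\frac{\sqrt N}{\mu}\Big\}.\tag{1}$$

## 5 Theoretical Results

We first follow the three stages, and then compare the outcome with [2] and with lower bounds.

### 5.1 Learning Dynamic Analysis

Throughout this subsection, Assumption 1 and (1) are in force.

**Definition 2 (regular sample).** Let $\mathcal T$ consist of $\mathcal C$, $\mathcal V$ and all training noise tokens. Put $\tau=\lambda^{-3}$. A training or test sample is *regular* if each of its noise tokens $\xi$ satisfies $\|\xi\|\le2\sigma_\xi$ and $|\langle\xi,x\rangle|\le\tau/N$ for all $x\in\mathcal T\setminus\{\xi\}$.

**Proposition 1 (FFN alignment).** *With probability $1-\mathcal O(1/N)$, after Stage I every expert satisfies*
$$\langle W^{(i)},x\rangle/a=\mathbf 1\{x\in\mathcal V\}+\mathcal O(\lambda^{-1}\log N)\qquad\text{for all }x\in\mathcal T.$$

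The proof is in Appendix B. Each expert now responds to all classification signals, but cannot tell the relevant one from the distractor.

Since the model ignores token order, we list the tokens as in Definition 1. Let $p_{jl}$ be the attention that query $l$ pays to key $j$, and let $P_j=\sum_lp_{jl}$. Then $f_i(\boldsymbol X)=\sum_jP_j\langle W^{(i)},\boldsymbol X_j\rangle$. Put $\rho=(L-3)/L$ and $\chi=1/(L-2)$.

**Proposition 2 (attention training).** *With probability $1-\mathcal O(1/N)$, each expert has signs $s_1,\dots,s_N$ such that after Stage II, on every regular sample with class $n$ and label $y$,*
$$P_1=\rho+o(1),\quad P_2=1+\rho+\mathbf 1\{y=s_n\}+o(1),\quad P_3=1+\rho+\chi\mathbf 1\{y\ne s_n\}+o(1).$$

The proof is in Appendix C. The decisive quantity is $z=v_n^\top W_{KQ}c_n$. Its leading drift vanishes at $z=0$, because $v_n$ occurs with both signs. This equilibrium is unstable for $L\ge4$, because a softmax weight below $1/2$ is convex in its score. We show that all $MN$ copies of $z$ leave it within $S$ steps. Afterwards $c_n$ attends to $s_nv_n$ whenever that token is present.

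**Theorem 1 (convergence in constantly many steps).** *There is a deterministic epoch*
$$T^*\le T_2+7=10+\lceil 8(D+2)/\alpha\rceil$$
*such that, with probability $1-\mathcal O(1/N)$, the following hold for all $T^*\le t\le T^*+1/\epsilon$.*

1. *The training loss satisfies $\mathcal L^e_t\le\epsilon$, however the samples are routed. If $M=1$, this holds for every $t\ge T^*$.*
2. *If also $d\ge N^{2+\alpha}\log(1/\epsilon)$, then $\mathcal L^{\rm test}_t\le\epsilon$.*
3. *We have $\langle W^{(i)},v_n\rangle=\Theta(\mu)$ for every expert $i$ and every class $n$.*

The proof is in Appendix D. For example, with $K=N^2$ and $d\ge N^3$, any training accuracy is reached within 42 epochs. This holds for $M=1$. In the expected version it holds for every $M\le N^2$, which includes the choice $M=\Theta(N\log N)$ of [2].

### 5.2 Benefit Characterization

| | Asserted in [2] | Theorem 1 |
|---|---|---|
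| Stages I and II | bound grows with $M$ | $\mathcal O(1)$ epochs |
| Stage III | $\mathcal O(\log(1/\epsilon))$ epochs | at most 7 epochs |
| Experts | $\Omega(N\log N)$ | one or more |
| Samples | $\Theta(N^2)$ | $N^{1+\alpha}$ (expected), $MN^{1+\alpha}$ (sampled) |

The next result shows that our main requirements cannot simply be dropped. It uses neither (1) nor the size conditions of Assumption 1.

**Proposition 3 (lower bounds).** *Let $L\ge4$, $\sigma_\xi>0$ and $M\ge1$.*

1. *Run Algorithm 1 with any hyperparameters. Let $\hat R$ be $L$ times the largest training token norm, and let $B=\max_i\|W^{(i)}\|$ after Stage II. Let $\mathcal L_j$ be the training loss after $j$ steps of Stage III. On every run,*
$$\sum_{j<t}\mathcal L_j\ge\frac{\log\big(1+\tfrac12e^{-\hat RB}\eta_3\hat R^2t\big)}{\eta_3\hat R^2},\qquad \mathcal L_t\ge\tfrac12e^{-\hat RB-\eta_3\hat R^2t}.$$
2. *There is $c=c(L,\sigma_\xi)>0$ such that every MoT with all $\|W^{(i)}\|\le B$ and $\|W^{(i)}_{KQ}\|\le B'$ satisfies*
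$$\mathcal L^{\rm test}\ge\Big(\frac{c}{(1+B)(1+B')}\Big)^d.$$
3. *If the pairing of $\mathcal C$ with $\mathcal V$ is uniformly random and $K\le N/4$, every learner has expected test error at least $1/8$.*

The proof is in Appendix E.

**Learning rate.** For fixed hyperparameters, part 1 gives $\sum_j\mathcal L_j=\infty$ on every run. The expected loss therefore cannot decay geometrically, as [2, Theorem 1] would require. The argument in [2] uses an upper bound on the Stage III gradient as a lower bound, but this gradient shrinks with the loss. Part 1 also shows that $\mathcal O(1)$ steps from bounded weights require $\eta_3=\Omega(\log(1/\epsilon))$.

**Dimension and samples.** Our weights have norm $N^{\mathcal O(1)}\log(1/\epsilon)$. By part 2, such weights achieve test loss $\epsilon$ only if $d=\Omega\big(\log(1/\epsilon)/\log(N\log(1/\epsilon))\big)$. By part 3, the sample exponent $1+\alpha$ is optimal up to $\alpha$.

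**Attention.** Any predictor of the form $\sum_lF(\boldsymbol X_l)$ has test error at least $1/8$ [1, Theorem 4.1]. A single expert therefore succeeds only because of its attention layer.

If the hyperparameters may not depend on $\epsilon$, the adaptive steps of [8, 9] recover a logarithmic rate with one expert. Put $R=L\max\{1,2\sigma_\xi\}$.

**Corollary 1.** *Under Assumption 1 with $M=1$, run Algorithm 1 up to $T^*$ with the hyperparameters for $\epsilon=1/2$. Then continue Stage III with step size $1/(2R^2\mathcal L^e_t)$. With probability $1-\mathcal O(1/N)$, we have $\mathcal L^e_t\le\exp(-\Omega((t-T^*)/N))$ for all $t\ge T^*$.*

## 6 Conclusions and Limitations

Three-stage training solves the $N$-mixture problem in a constant number of epochs, and one expert with nearly linearly many samples is enough. On this data model, a fast rate does not require gating.

The result is asymptotic in $N$, keeps $L$ fixed, and uses a small initialization and large learning rates. We do not know whether $d\ge N^{2+\alpha}$ can be relaxed to $d$ nearly linear in $N$. For $M>1$ we control the loss for $1/\epsilon$ epochs after $T^*$, not indefinitely. We do not prove the specialization statement in [2, Theorem 1]: in our regime the router stays nearly uniform up to $T^*$, and every expert learns every class. We report no experiments.

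# Appendix

## A Preliminary Lemmas

Fix an expert $i$, and write $w=W^{(i)}$ and $A=W_{KQ}^{(i)}$, with initial values $w_0,A_0$. Sample $k$ has class $n_k$, distractor index $n_k'$ and tokens
$$x_{k1}=c_{n_k},\quad x_{k2}=y_kv_{n_k},\quad x_{k3}=\zeta_kv_{n_k'},\quad x_{k4},\dots,x_{kL},$$
whose mean is $\bar x_k$. Put $\beta=\lambda^{-1}\log N$ and $g_n=\lambda\langle w_0,c_n\rangle/a$. The $g_n$ are independent standard Gaussians. All estimates up to epoch $T^*$ are uniform in $\mu\ge\log N$. Each induction up to that epoch has boundedly many steps, so its constants stay bounded.

With $u_j=\langle w,x_j\rangle/a$, differentiation gives
$$\nabla_wf=\phi:=\sum_jP_jx_j,\qquad \nabla_Af=a\sum_{j,l}p_{jl}\Big(u_j-\sum_hp_{hl}u_h\Big)x_jx_l^\top.\tag{2}$$
Since $\sum_jP_j=L$, regular samples have $\|\phi\|\le R$. In both versions of the algorithm,
$$-\nabla\mathcal L^e=\frac1{MN\kappa}\sum_{k\in\mathcal B}q_k|\ell'_k|\,y_k\nabla f(\boldsymbol X^{(k)}),\qquad \ell'_k=\ell'\big(y_kf(\boldsymbol X^{(k)})\big).\tag{3}$$
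In the sampled version, $\mathcal B=\{k:m_k=i\}$ and $q_k=1$. In the expected version, $\mathcal B=[K]$ and $q_k=M\,\mathbb P(m_k=i)$.

The *reference batch* $\mathcal B^0$ of an epoch is the batch that would result if all gate outputs were zero. It is independent of the initialization. Call sample $k$ an *$h$-tie* if $|r_k^{(i)}-\max_{j\ne i}r_k^{(j)}|\le h$. This has probability at most $2h$, and there are no ties when $M=1$. Using the reference batch of epoch 2, define
$$\boldsymbol m_n=\frac{c_n}L+\frac1\kappa\sum_{k\in\mathcal B^0:\,n_k=n}(x_{k2}-\bar x_k).$$

**Lemma 1 (good event).** *With probability $1-\mathcal O(N^{-4})$, the following hold for all experts, all $n$, and all epochs up to $T_2+7$.*

- **(G1)** *Every training sample is regular.*
- **(G2)** *Among the samples of $\mathcal B^0$ with class $n$, each value of $(y_k,\zeta_k)$ occurs $(1/4+\mathcal O(\tau))\kappa$ times. The same holds among those with distractor index $n$. Each value of $(n_k,n_k')$ occurs at most $\tau\kappa$ times in $\mathcal B^0$.*
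- **(G3)** *Among the samples of $\mathcal B^0$ with distractor index $n$, each value of $(y_k\,\mathrm{sgn}\,g_{n_k},\,y_k\zeta_k)$ occurs $(1/4+\mathcal O(\tau))\kappa$ times, and only $\mathcal O(\lambda^{-1/3}\kappa)$ have $|g_{n_k}|\le\lambda^{-1/3}$.*
- **(G4)** *We have $\|w_0\|,\|A_0\|\le3\sigma_0$, and $|\langle w_0,x\rangle|\le a\beta\|x\|$ for $x\in\mathcal T\cup\{\boldsymbol m_1,\dots,\boldsymbol m_N\}$.*
- **(G5)** *In the sampled version there is no $(\sigma_0/M)$-tie, and only $\mathcal O(\tau\kappa)$ of the $(\tau/M)$-ties have class or distractor index $n$.*

*Proof.* Condition on the other tokens, with norms $\mathcal O(1)$. By Gaussian and chi-square tail bounds, a given noise token violates regularity with probability at most
$$e^{-d/2}+2|\mathcal T|e^{-\Omega(d\tau^2/N^2)}\le N^{\mathcal O(1)}\exp\big(-\Omega(\lambda^2d/N^{2+\alpha})\big).\tag{4}$$
This gives (G1).

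The counts in (G2) are binomial with means $\kappa/4$ and $\kappa/(N-1)\le\tau\kappa/2$. Since $\tau^2\kappa\ge\lambda^2$, Chernoff's bound gives failure probability $e^{-\Omega(\lambda^2)}$ for each.

Chernoff's bound also shows that at most $2N\lambda^{-1/3}$ classes have $|g_n|\le\lambda^{-1/3}$. Given such an initialization, the counts in (G3) are binomial with means $\kappa/4$ and $\mathcal O(\lambda^{-1/3}\kappa)$, and the same bound applies.

The norm bounds in (G4) are standard and fail with probability $e^{-\Omega(d)}$. Each listed $x$ is independent of $w_0$, and $a\beta\|x\|$ equals $\log N$ standard deviations of $\langle w_0,x\rangle$.

The expected total number of $(\sigma_0/M)$-ties, over all experts and epochs, is $\mathcal O(K\sigma_0)=\mathcal O(N^{-4})$. The last count in (G5) is binomial with mean at most $4\tau\kappa$. A union bound over $N^{\mathcal O(1)}$ events finishes the proof. ∎

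We work on this event until the end of Appendix D. Say that a token *matches* $x$ if it equals $\pm x$.

**Lemma 2 (cross terms).** *Let $|\mathcal B|=\mathcal O(N\kappa)$. Let each of $x,x'$ be an element of $\mathcal T$ or a noise token of a regular test sample. Consider the sums*
$$\frac1\kappa\sum_{k\in\mathcal B}\sum_j\Gamma_{kj}\langle x_{kj},x\rangle,\qquad \frac1\kappa\sum_{k\in\mathcal B}\sum_{j,l}\Gamma_{kjl}\langle x_{kj},x\rangle\langle x_{kl},x'\rangle,$$
*with coefficients bounded by $\Gamma$ in absolute value. Keep only the terms in which $x_{kj}$ matches $x$ and, in the second sum, $x_{kl}$ matches $x'$. This changes each sum by $\mathcal O(\Gamma\tau)$.*

*Proof.* There are $\mathcal O(N\kappa)$ discarded terms, each of size $\mathcal O(\Gamma\tau/(N\kappa))$. ∎

**Lemma 3 (router).** *In Stages I and II, $\mathcal B=\mathcal B^0$ and $\omega_k:=2q_k|\ell_k'|=1+\mathcal O(\sigma_0)$. In the first seven epochs of Stage III, $q_k=1+\mathcal O(\tau)$, and $\mathcal B$ differs from $\mathcal B^0$ in $\mathcal O(\tau\kappa)$ samples with any given class or distractor index.*

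*Proof.* Suppose all gate outputs on the training set are at most $h/2$ in absolute value. Then whether sample $k$ goes to expert $i$ is decided as it would be with a zero gate, unless $k$ is an $h$-tie. In particular $|M\,\mathbb P(m_k=i)-1|\le2Mh$.

By (G2), each signal occurs in $\mathcal O(K/N)$ training samples. Together with (G1), this gives $K^{-1}\sum_k|\langle\bar x_k,\bar x_{k'}\rangle|=\mathcal O(1/N)$ for every $k'$. The gate gradient is
$$\nabla_{\theta^{(i)}}\mathcal L^r=\frac LK\sum_k\ell'(\cdot)\,y_kf_{m_k}\,\pi_{m_k}\big(\mathbf 1\{i=m_k\}-\pi_i\big)\bar x_k.$$
While the gate outputs are bounded by 1, we have $\pi_{m_k}=\mathcal O(1/M)$. So if all expert outputs on the training set are bounded by $F$, one epoch changes each gate output by $\mathcal O(\eta_rF/(MN))$, for any routing.

In Stages I and II, $\|w\|\le3\sigma_0+\eta_1\le4\sigma_0$. Hence $F=\mathcal O(\sigma_0)$ and $2|\ell'_k|=1+\mathcal O(\sigma_0)$. The gate outputs stay below $\sigma_0/(2M)$, and (G5) gives the first claim.

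For Stage III we use induction. If the claim holds in an epoch, then (3), (G2) and Lemma 2 show that this epoch changes each $\langle w,x\rangle$, $x\in\mathcal T$, by $\mathcal O(\mu)$. Hence $F=\mathcal O(\mu)$, and the gate outputs are $\mathcal O(1/(M\sqrt N))\le\tau/(2M)$. By (G5) the claim holds in the next epoch. ∎

## B Proof of Proposition 1

The single step of Stage I gives $w_1=w_0+a\sqrt N\,G/\|G\|$, where $G=\kappa^{-1}\sum_{k\in\mathcal B}\omega_ky_k\phi_k$. By (G4), every $P_j$ is $1+\mathcal O(\sigma_0)$. Lemma 2 and (G2) give
$$\langle G,v_n\rangle=\frac1\kappa\Big(\sum_{n_k=n}1+\sum_{n_k'=n}y_k\zeta_k\Big)+\mathcal O(\tau)=1+\mathcal O(\tau),$$
$$\langle G,c_n\rangle=\frac1\kappa\sum_{n_k=n}y_k+\mathcal O(\tau)=\mathcal O(\tau).$$
Here and below, sums over samples range over the current batch. A noise token matches at most one term and $1/\kappa\le\tau$, so $\langle G,\xi\rangle=\mathcal O(\tau)$. Consequently
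$$\|G\|^2=\frac1\kappa\sum_k\omega_ky_k\langle G,\phi_k\rangle=\frac1\kappa\sum_k\big(1+y_k\zeta_k+\mathcal O(\tau)\big)=N(1+\mathcal O(\tau)).$$
Therefore
$$\langle w_1-w_0,x\rangle/a=\mathbf 1\{x\in\mathcal V\}+\mathcal O(\tau)\qquad(x\in\mathcal T).\tag{5}$$
By (G4), $w_0$ contributes a further $\mathcal O(\beta)$. ∎

## C Proof of Proposition 2

In this appendix, $A_t$ is the attention matrix after $t$ steps of Stage II, for $0\le t\le S$. By (1)–(3),
$$A_{t+1}=A_t+\frac\lambda\kappa\sum_k\sum_{j,l}\Gamma_{kjl}\,x_{kj}x_{kl}^\top,\qquad \Gamma_{kjl}=\omega_ky_k\,p_{jl}\Big(u_j-\sum_hp_{hl}u_h\Big).\tag{6}$$
By Proposition 1, sample $k$ has
$$(u_1,\dots,u_L)=(0,y_k,\zeta_k,0,\dots,0)+\mathcal O(\beta),\tag{7}$$
so $\Gamma_{kjl}=\mathcal O(1)$.

Call a pair $(x,x')$ as in Lemma 2 *rare* unless both vectors lie in $\{c_n,v_n\}$ for the same $n$. By (G2), only $\mathcal O(\tau\kappa)$ terms of (6) match a rare pair. Hence
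$$x^\top A_tx'=\mathcal O(\lambda\tau)=\mathcal O(\lambda^{-2})\qquad\text{for rare pairs and }t\le S.\tag{8}$$
Four entries per class remain. Fix $n$ and write $z_t=v_n^\top A_tc_n$.

**Lemma 4 (the first step).** *We have $z_1=-g_n/L^2+\mathcal O(1/\lambda)$. Moreover, for $1\le t\le S$,*
$$c_n^\top A_tc_n=-\frac\lambda{L^2}+\mathcal O(\log N),\quad v_n^\top A_tv_n=\frac{\lambda(L-2)}{L^2}+\mathcal O(\log N),\quad c_n^\top A_tv_n=\mathcal O(\log N).$$

*Proof.* In the first step $p_{jl}=1/L+\mathcal O(\sigma_0)$. Let $\mathbb E$ denote the average over uniform signs $y,\zeta$, and put $\bar u=(y+\zeta)/L$. Apply Lemma 2, (7) and (G2). Up to $\mathcal O(\lambda\beta)=\mathcal O(\log N)$, the three displayed entries of $A_1$ equal
$$\frac\lambda L\mathbb E[-y\bar u],\qquad \frac\lambda L\mathbb E\big[y(y-\bar u)+y(\zeta-\bar u)\big],\qquad \frac\lambda L\mathbb E[-\bar u].$$
The middle expression counts $v_n$ both as the relevant signal and as a distractor. Evaluating the averages gives the claim for $t=1$.

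Suppose the three estimates hold at step $t$ for all classes. By (8), queries 2 and 3 put mass $1-e^{-\Omega(\lambda)}$ on themselves, and query 1 puts mass $e^{-\Omega(\lambda)}$ on itself. Thus $\Gamma_{kj2}$, $\Gamma_{kj3}$ and $\Gamma_{k11}$ are $e^{-\Omega(\lambda)}$ in size. By Lemma 2, the three entries change by $\mathcal O(\lambda\tau)$, which completes the induction.

For $z_1$, Lemma 2 gives
$$z_1=\frac{\lambda}{La\kappa}\sum_{n_k=n}\langle w_1,x_{k2}-\bar x_k\rangle+\mathcal O(\lambda\tau).$$
By (5) and (G2), the part $w_1-w_0$ contributes $\mathcal O(\lambda\tau)$. The part $w_0$ contributes $-g_n/L^2+\lambda\langle w_0,\boldsymbol m_n\rangle/(La)$.

It remains to bound $\boldsymbol m_n$. Its terms in $c_n$ and $v_n$ have coefficients $\mathcal O(\tau)$. Its distractor part has squared norm $\mathcal O(\tau)$, since each distractor index occurs at most $\tau\kappa$ times. Its noise part has squared norm $\mathcal O(1/\kappa+\tau/N)$. So $\|\boldsymbol m_n\|=\mathcal O(\sqrt\tau)$, and (G4) bounds the last term by $\mathcal O(\sqrt\tau\log N)=\mathcal O(1/\lambda)$. ∎

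For a sample of class $n$, let $b_h=x_{kh}^\top A_tc_n$ be the scores of its class query. Put $p=\mathrm{softmax}(b)$ and
$$\Phi(b,u)=p_2\Big(u_2-\sum_hp_hu_h\Big)=p_2(1-p_2)\Big(u_2-\frac{\sum_{h\ne2}e^{b_h}u_h}{\sum_{h\ne2}e^{b_h}}\Big).\tag{9}$$
Write $\Phi_k$ for its value on sample $k$. The matching terms of (6) give
$$z_{t+1}=z_t+\frac\lambda\kappa\sum_{n_k=n}\omega_k\Phi_k+\mathcal O(\lambda\tau).\tag{10}$$
For $t\ge1$ we have $b_1=-\Omega(\lambda)$, $b_2=y_kz_t$, and $b_h=\mathcal O(\lambda^{-2})$ for $h\ge3$. Define
$$\psi(z)=\frac{(L-2)e^z}{(L-2+e^z)^2},\qquad\text{so that}\qquad\psi'(0)=\frac{(L-2)(L-3)}{(L-1)^3}>0.$$

**Lemma 5 (escape is permanent).** *If $1\le t<S$ and $|z_t|\ge\lambda^{-1/2}$, then $z_{t+1}$ has the sign of $z_t$ and $|z_{t+1}|\ge\frac15\log\lambda$.*

*Proof.* We have $\sum_{h\ne2}e^{b_h}=(L-2)(1+\mathcal O(\beta))$. So (7) and (9) give
$$\Phi_k=\psi(y_kz_t)\big(y_k-\chi\zeta_k+\mathcal O(\beta)\big),$$
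uniformly in $z_t$. By (10) and (G2),
$$z_{t+1}=z_t+\frac\lambda2\big(\psi(z_t)-\psi(-z_t)\big)+\mathcal O(\lambda\beta)\big(\psi(z_t)+\psi(-z_t)\big)+\mathcal O(\lambda^{-2}).$$
By symmetry, assume $z_t>0$. For $z>0$ we have $\psi(z)=\Theta(e^{-z})$ and
$$\sqrt{\frac{\psi(z)}{\psi(-z)}}=1+\frac{(L-3)(e^z-1)}{L-2+e^z}=1+\Omega(\min\{z,1\}).$$
Since $\beta=o(\lambda^{-1/2})$, it follows that
$$z_{t+1}\ge z_t+\Omega\big(\lambda\min\{z_t,1\}e^{-z_t}\big)-\mathcal O(\lambda^{-2}).$$
If $z_t\le\frac14\log\lambda$, the middle term is $\Omega(\lambda^{1/4})$. Otherwise $z_{t+1}\ge\frac14\log\lambda-o(1)$. Both cases give the claim. ∎

Call class $n$ *stuck* if $|z_t|<\lambda^{-1/2}$ for all $1\le t\le S-1$.

**Lemma 6 (the stuck set is thin).** *Fix all randomness except the coordinate $g_n$ of expert $i$. The set of values of $g_n$ for which the good event holds and class $n$ is stuck has diameter at most $N^{-D-2}$.*

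*Proof.* Suppose two such values satisfy $|g-\tilde g|>N^{-D-2}$. Write $\Delta$ for the difference of a quantity between the two runs, and put $\delta=(g-\tilde g)/\lambda$. Since $\lambda^4\le\sqrt N$,
$$N\sigma_0\le\tau|\delta|.\tag{11}$$
By Lemma 3, both runs use the same batches in Stages I and II, and $\Delta\omega_k=\mathcal O(\sigma_0)$.

*Step 1: the FFN weights.* In Stage I the vectors $\phi_k$ agree, so $\|\Delta G\|=\mathcal O(N\sigma_0)$. As $\|G\|=\Theta(\sqrt N)$, we get $\|\Delta(w_1-w_0)\|/a=\mathcal O(N\sigma_0)$. Also $\Delta w_0=a\delta c_n$. By (11) and (G1),
$$\langle\Delta w_1,x\rangle/a=\delta\,\mathbf 1\{x=c_n\}+\mathcal O(\tau|\delta|)\qquad(x\in\mathcal T).\tag{12}$$

*Step 2: upper bounds on all entries.* Let $E_t=\max_{x,x'\in\mathcal T}|x^\top\Delta A_tx'|$, so $E_0=0$. Softmax is globally Lipschitz and $u$ is bounded, so $\Delta\Gamma_{kjl}=\mathcal O(E_t+|\delta|)$. Apply Lemma 2 to the difference of the two updates (6). Every pair is matched by $\mathcal O(\kappa)$ terms, and a rare pair by $\mathcal O(\tau\kappa)$ terms. By induction,
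$$E_t=\mathcal O(\lambda^t|\delta|),\qquad x^\top\Delta A_tx'=\mathcal O(\tau\lambda^t|\delta|)\ \text{ for rare pairs in }\mathcal T.\tag{13}$$
The same application of Lemma 2, together with (11), gives
$$\Delta z_{t+1}=\Delta z_t+\frac\lambda\kappa\sum_{n_k=n}\Delta\Phi_k+\mathcal O(\tau\lambda^{t+1}|\delta|).\tag{14}$$

*Step 3: the first update.* At $t=0$ the scores agree. The function $\Phi$ is linear in $u$, with $\partial\Phi/\partial u_1=-p_1p_2=-1/L^2+o(1)$. By (12) and (14),
$$\Delta z_1=-(1+o(1))\lambda\delta/L^2.$$

*Step 4: expansion.* Let $1\le t\le S-2$, and consider the segment joining the two values of $(b,u)$ for a sample of class $n$. Both runs are stuck, so on this segment $b_1=-\Omega(\lambda)$, all other scores are $o(1)$, and (7) holds. By (9), on the segment:

- the derivatives of $\Phi$ in $b_1$ and $u_1$ are $\mathcal O(p_1)=\mathcal O(\tau)$;
- the derivative in $b_2$ is $\psi'(0)(y_k-\chi\zeta_k)+o(1)$;
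- all other first derivatives are $\mathcal O(1)$.

Since $\Delta b_2=y_k\Delta z_t$, the mean value theorem with (12) and (13) yields
$$\Delta\Phi_k=\big(\psi'(0)(1-\chi y_k\zeta_k)+o(1)\big)\Delta z_t+\mathcal O(\tau\lambda^t|\delta|).$$
Substituting in (14) and using (G2),
$$\Delta z_{t+1}=\lambda\big(\psi'(0)+o(1)\big)\Delta z_t+\mathcal O(\tau\lambda^{t+1}|\delta|).$$
As $S$ is bounded and $\tau=o(1)$, induction from Step 3 gives
$$|\Delta z_{S-1}|=\Omega(\lambda^{S-1}|\delta|)=\Omega(\lambda^{S-2}N^{-D-2})=\Omega(1).$$
This contradicts $|\Delta z_{S-1}|<2\lambda^{-1/2}$. ∎

We can now prove the proposition. The variable $g_n$ is independent of the remaining randomness and has density at most 1. By Lemma 6 and a union bound, the probability that the good event holds and some class is stuck in some expert is at most $MN\cdot N^{-D-2}\le1/N$.

If no class is stuck, Lemma 5 gives $|z_S|\ge\frac15\log\lambda$ for every class and expert. Define $s_n=\mathrm{sgn}\,z_S$. Lemmas 4 and 5 also show that
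$$s_n=-\mathrm{sgn}\,g_n\qquad\text{whenever }|g_n|>\lambda^{-1/3}.\tag{15}$$

Take a regular sample of class $n$. By (8) and Lemma 4, its attention is as follows, up to $o(1)$.

- Each of the $L-3$ noise queries attends uniformly. Together they give $\rho$ to every token.
- Queries 2 and 3 attend to themselves.
- Query 1 attends to token 2 if $y=s_n$, and uniformly to tokens $3,\dots,L$ otherwise.

Adding these contributions proves Proposition 2. ∎

## D Proof of Theorem 1 and Corollary 1

**Reduction to four types.** The *type* of a sample of class $n$ is $(ys_n,y\zeta)$. Call the type $(-1,-1)$ *hard*.

Consider any of the first seven batches of Stage III. By (G2) and Lemma 3, each type occurs $(1/4+o(1))\kappa$ times among the samples of class $n$. The signs $s_n$ depend on the data, so the corresponding statement for distractors needs (15). By (G3), (15) and Lemma 3, each type also occurs $(1/4+o(1))\kappa$ times among the samples with distractor index $n$.

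By (3) and Lemma 2, one step $w\to w^+$ satisfies
$$\begin{aligned}
\langle w^+-w,v_n\rangle/\mu&=\frac1\kappa\sum_{n_k=n}|\ell'_k|P_2+\frac1\kappa\sum_{n'_k=n}|\ell'_k|\,y_k\zeta_kP_3+o(1),\\
\langle w^+-w,c_n\rangle/\mu&=\frac1\kappa\sum_{n_k=n}|\ell'_k|\,y_kP_1+o(1),\\
\langle w^+-w,\xi\rangle/\mu&=o(1),
\end{aligned}\tag{16}$$
where $\xi$ is any noise token of a regular sample.

Suppose that, for bounded $V>0$ and $U\ge0$, all $n$, and all such $\xi$,
$$\langle w,v_n\rangle=\mu(V+o(1)),\qquad\langle w,c_n\rangle=-s_n\mu(U+o(1)),\qquad\langle w,\xi\rangle=o(\mu).\tag{17}$$
Then a regular sample has
$$yf/\mu=V(P_2+y\zeta P_3)-ys_n\rho U+o(1).$$
By Proposition 2, this equals $\rho U-\chi V+o(1)$ for the hard type. It is at least $V-\rho U-o(1)$ for the other three types.

**The limiting sequence.** Define $V_j=(3+2\rho-j\chi)/4$ and $U_j=j\rho/4$. The two margins above become
$$m_j^-=\frac{j(\chi^2+\rho^2)-\chi(3+2\rho)}4,\qquad m_j^+=\frac{3+2\rho-j(\chi+\rho^2)}4.$$
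The first is increasing in $j$ and vanishes at $j^*=\chi(3+2\rho)/(\chi^2+\rho^2)$. Let $J=\lceil j^*\rceil$.

| $L$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | $\ge11$ |
|---|---|---|---|---|---|---|---|---|
| $j^*$ | $\frac{28}5$ | $\frac{285}{61}$ | $\frac{16}5$ | $\frac{1015}{449}$ | $\frac{408}{241}$ | $\frac{273}{205}$ | $\frac{880}{809}$ | in $(0,1)$ |
| $J$ | 6 | 5 | 4 | 3 | 2 | 2 | 2 | 1 |

For the last column, $j^*\le\chi(3/\rho^2+2/\rho)$. This bound decreases in $L$ and is below $0.94$ at $L=11$. So $j^*$ is never an integer. Hence $m_j^-<0$ for $j<J$, and $m_J^->0$.

We also have $m_j^+\ge m_J^+>0$ for $j\le J$. Indeed, $4m_J^+$ equals $1/8$, $4/3$ and $2$ for $L=4,5,6$. For $L\ge7$ we have $J\le3$ and $\chi+\rho^2\le\chi+\rho\le1$, so $4m_J^+\ge2\rho$. In particular $V_j>0$ for $j\le J$.

**Tracking.** We claim that (17) holds with $(V_j,U_j)$ after $j+1$ steps of Stage III, for $0\le j\le J$.

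Before the first step, $\|w\|\le4\sigma_0$, so every $|\ell'_k|$ is $1/2+o(1)$. Then (16) gives $V=\frac12(\frac32+\rho)=V_0$ and $U=0$.

Suppose the claim holds for some $j<J$. Since $m_j^-<0<m_j^+$ and $\mu\ge\log N$, we have $|\ell'_k|=1-o(1)$ on hard samples and $|\ell'_k|=o(1)$ on the others. By (16), $V$ changes by
$$\tfrac14(1+\rho)-\tfrac14(1+\rho+\chi)=-\chi/4.$$
Hard samples of class $n$ have $y=-s_n$, so $U$ increases by $\rho/4$. This proves the claim.

Set $T^*=T_2+J+1\le T_2+7$ and $\gamma=\frac12\min\{m_J^-,m_J^+,1\}$, which depends only on $L$. At epoch $T^*$,
$$yf_i(\boldsymbol X)\ge\gamma\mu\qquad\text{for every expert $i$ and every regular sample.}\tag{18}$$
The vector $w-w_1$ is a combination of $\mathcal O(N\kappa)$ vectors $\phi_k$ with coefficients $\mathcal O(\mu/\kappa)$, and $\langle w,\phi_k\rangle=\mathcal O(\mu)$. Hence $\|w\|^2\le4\sigma_0\|w\|+\mathcal O(N\mu^2)$, which gives
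$$\|w\|=\mathcal O(\mu\sqrt N).\tag{19}$$

**Training loss.** Take $C_0=4(D+2)/\gamma$. For large $N$,
$$\eta_3R^2e^{-\gamma\mu/2}\le\frac{4R^2}\gamma N^{D+1}e^{-\gamma\mu/4}\le\frac\epsilon2.\tag{20}$$
While all training margins are at least $\gamma\mu/2$, one epoch moves each $W^{(i)}$ by at most $\eta_3Re^{-\gamma\mu/2}\le\epsilon/(2R)$, for any routing. Over $1/\epsilon$ epochs, the margin of a regular sample therefore changes by at most $1/2$. By (18) and induction, all these margins stay above $\gamma\mu/2$.

Every regular sample thus has loss at most $e^{-\gamma\mu/2}\le\epsilon/2$. This proves part 1 on the stated interval. Part 3 follows from (17) and $V_J>0$.

**Test loss.** Regular test samples contribute at most $\epsilon/2$. Any sample has loss at most $1+L\max_i\|W^{(i)}\|\max_l\|\boldsymbol X_l\|$. By (19), this quantity has root mean square $\mathcal O(\mu\sqrt N)$. If $d\ge N^{2+\alpha}\log(1/\epsilon)$, then (4) bounds the probability of an irregular sample by $N^{\mathcal O(1)}\epsilon^{\Omega(\lambda^2)}$.

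By Cauchy–Schwarz, irregular samples contribute at most $\mu N^{\mathcal O(1)}\epsilon^{\Omega(\lambda^2)}$. For large $N$ this is at most $\epsilon/2$, uniformly in $\epsilon\le1/2$. This proves part 2.

**All later epochs when $M=1$.** Write $\mathcal L=\mathcal L^e$. From $|\ell'|\le\ell$ and $\ell''\le\ell$ we get $\|\nabla\mathcal L\|\le R\mathcal L$ and $\|\nabla^2\mathcal L\|\le R^2\mathcal L$.

Consider a step of size $\eta$ with $\eta R^2\mathcal L_t\le1/2$. Along it, margins change by at most $1/2$, so the loss stays below $\sqrt e\,\mathcal L_t$. Taylor's theorem gives
$$\mathcal L_{t+1}\le\mathcal L_t-\eta\Big(1-\frac{\sqrt e}4\Big)\|\nabla\mathcal L_t\|^2\le\mathcal L_t-\frac\eta2\|\nabla\mathcal L_t\|^2.\tag{21}$$
By (20), the step condition holds for $\eta=\eta_3$ at $T^*$. By (21) it then holds at all later epochs, and the loss never increases. This completes the proof of Theorem 1. ∎

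**Proof of Corollary 1.** The adaptive step satisfies the condition for (21). Hence $\mathcal L_t\le e^{-\gamma\mu}\le1/(2K)$ for all $t\ge T^*$. Every training margin is therefore positive, and $|\ell'(z)|\ge\ell(z)/2$ for $z\ge0$.

Take the inner product of $-\nabla\mathcal L_t$ with the unit vector along the weights at $T^*$. By (18) and (19), $\|\nabla\mathcal L_t\|=\Omega(N^{-1/2})\mathcal L_t$. Now (21) gives $\mathcal L_{t+1}\le(1-\Omega(1/N))\mathcal L_t$. ∎

## E Proof of Proposition 3

**Part 1.** In the expected version, read $\mathcal L_j$ as averaged over the routing perturbations. For any attention matrix we have $\|\phi_k\|\le\hat R$. Each expert's gradient therefore has norm at most $\hat R\min\{1,\mathcal L_j\}$.

Put $\Sigma_t=\sum_{j<t}\mathcal L_j$. After $t$ steps, every $\|W^{(i)}\|$ is at most $B+\eta_3\hat R\min\{t,\Sigma_t\}$. Since $\ell$ is decreasing and $\ell(z)\ge\frac12e^{-z}$ for $z\ge0$,
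$$\mathcal L_t\ge\tfrac12\exp\big(-\hat RB-\eta_3\hat R^2\min\{t,\Sigma_t\}\big).$$
This contains the second inequality. It also gives
$$e^{\eta_3\hat R^2\Sigma_{t+1}}\ge e^{\eta_3\hat R^2\Sigma_t}\big(1+\eta_3\hat R^2\mathcal L_t\big)\ge e^{\eta_3\hat R^2\Sigma_t}+\tfrac12e^{-\hat RB}\eta_3\hat R^2.$$
Summing over $t$ proves the first inequality.

**Part 2.** Condition on $n,n',\zeta$, the routing perturbations, and $\xi_2,\dots,\xi_{L-3}$. By Markov's inequality, these noise tokens all have norm at most $2\sigma_\xi$ with probability at least $(3/4)^{L-4}$. Assume they do.

Put $\varrho=1/((1+B)(1+B'))$. For $\|x\|\le\varrho$, consider the inputs
$$\boldsymbol X^\pm=(c_n,\ \pm v_n,\ \zeta v_{n'},\ \mp v_n+x,\ \xi_2,\dots,\xi_{L-3}),$$
with labels $\pm1$. They have the same token sum, so they go to the same expert. At $x=0$ they are permutations of each other and have equal outputs. On bounded inputs, $f$ is $\mathcal O(B(1+B'))$-Lipschitz in each token. Hence $|f(\boldsymbol X^+)-f(\boldsymbol X^-)|=\mathcal O(1)$, and
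$$\ell(f(\boldsymbol X^+))+\ell(-f(\boldsymbol X^-))=\Omega(1).$$
The density of $\xi_1$ at $\mp v_n+x$ is at least $(d/(2\pi\sigma_\xi^2))^{d/2}e^{-2d/\sigma_\xi^2}$. The ball $\|x\|\le\varrho$ contains a cube of volume $(2\varrho/\sqrt d)^d$. Integrating over $x$ gives $\mathcal L^{\rm test}\ge(c\varrho)^d$.

**Part 3.** Index the classes by their signals in $\mathcal V$, and let the test sample have indices $n,n'$. With probability $\frac12(1-2/N)^K\ge\frac14$, we have $y=-\zeta$ and neither $n$ nor $n'$ occurs as a class in training.

On this event, exchange the partners of $v_n$ and $v_{n'}$ in $\mathcal C$, and exchange the roles of $(n,y)$ and $(n',\zeta)$ in the test sample. This is a measure-preserving involution. It fixes the training set and the test input, and reverses the label. Any learner therefore errs with conditional probability at least $1/2$. ∎
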